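\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dto}{\overset{\mathrm{d}}\rightarrow}
\newcommand{\pto}{\overset{\mathrm{P}}\rightarrow}
\newcommand{\Op}{O_{\mathrm{P}}}
\newcommand{\NNN}{\mathsf{N}}
\newcommand{\SSS}{\mathsf{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\DD}{\mathsf{D}}
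\newcommand{\PK}{\widehat{P}_K}
\newcommand{\Lh}{\widehat{\Lambda}}

\begin{document}

\title{A short proof of the variance ratio limit theorem\\ for common trends in functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Nielsen, Seo, and Seong for the generalized eigenvalues behind their variance ratio tests. The setting is theirs: a linear I(1) process in a Hilbert space, with finitely many stochastic trends and no deterministic component, is reduced by an estimated finite-rank projection whose limit contains the trends and is nondegenerate in the other directions. The proof rests on Donsker's theorem for iid vectors and one elementary variance bound. As in the original proof, the leading normalized eigenvalues converge in distribution and the others diverge in absolute value. For kernels with positive integral, we also show that the eigenvalues are asymptotically positive if the left kernel is positive definite or the projected stationary component has nonsingular long-run variance. An example shows that positivity can fail otherwise.

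\medskip\noindent\textbf{JEL codes}: C32.

\medskip\noindent\textbf{MSC 2010}: primary 62M10; secondary 60F17.

\medskip\noindent\textbf{Keywords}: cointegration, functional data, generalized eigenvalues, quadratic forms, variance ratio.
\end{abstract}

\section{Introduction}

We revisit the limit theory that \citet{NSS}, henceforth NSS, use to determine the number of stochastic trends in a Hilbert-valued time series. Their asymptotically dimension invariant (ADI) tests project the data onto an estimated $K$-dimensional subspace. They then compare the sample (long-run) variance of the projected series with that of its repeated partial sums. The main result, Theorem~3.1 of NSS, says that if there are $q\le K$ trends, then $q$ of the normalized generalized eigenvalues have a pivotal limit and the other $K-q$ diverge. Our objective is a simpler proof of this theorem.

The approach is as follows. We choose a basis of the estimated subspace whose last $K-q$ vectors lie exactly in the stationary subspace. Every matrix entry is then of one of two types. If both series in the entry are integrated, the kernel averages over vanishing shifts of a convergent sample path, and it drops out because translation is continuous in~$L^2$. If one of the series is stationary, the entry is a quadratic form in linear processes, and a single variance bound controls it.

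Our results can be summarized in three points. First, we prove the theorem under the assumptions of NSS, for every order of summation, with or without kernels, and with no rate of convergence for the projection. Their conditions that the kernels be twice differentiable and the bandwidths be $o(T^{1/2})$ turn out to be unnecessary here. Second, we examine the sign of the divergent eigenvalues. The original proof shows that their reciprocals tend to zero, which is divergence in absolute value. We give mild conditions for divergence to $+\infty$ and show by example that some condition is needed. Third, under the smoothness and bandwidth conditions of NSS and with a positive normalization, summation by parts extends the argument to their companion Theorem~3.2 on differenced data.

\subsection*{Comparisons with existing work}

First, the proof in NSS is the only one we know that covers the theorem in this generality. It represents the projected operators as operator matrices involving an auxiliary random projection and two correction terms, and bounds the pieces using a list of stochastic orders (their Appendix~A and Lemma~B.1). It imports four substantial results:
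\begin{enumerate}
\item[(a)] an invariance principle for dependent Hilbert-valued sequences \citep{BHR};
\item[(b)] limit theory for kernel estimators computed from integrated series \citep{P88};
\item[(c)] weak convergence to stochastic integrals as in \citet{P87}, used uniformly over a growing number of lags;
\item[(d)] consistency of long-run variance operator estimators \citep{HKR}.
\end{enumerate}
We use none of these. Our choice of basis removes the correction terms. Donsker's theorem in $\mathbb R^K$ replaces~(a), continuity of translation replaces~(b), and Lemma~\ref{lem} below, proved in one paragraph, replaces both (c) and~(d).

Second, several ingredients are borrowed. Reading off reciprocal eigenvalues from block-diagonal limits is the standard argument for the test of \citet{B02}; it is used by NSS and is stated abstractly, without kernels, by \citet[Proposition~3.1]{DJ}. The intersection of the estimated subspace with the stationary subspace already appears in Appendix~A of NSS, and our basis is normalized in the way that \citet[Chapter~13]{J95} normalizes estimated cointegrating vectors. The reduction of linear processes to random walks follows \citet{PS}. Moment bounds for quadratic forms go back at least to \citet{W60}, and their use in long-run variance estimation is known; see \citet{Y15} and, for functional data, \citet{vD}. Our contribution is to show that these elementary tools suffice.

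Third, related limit theorems without kernels are given by \citet{NSS0} and, for fractional processes, by \citet{N10} and \citet{SS}. Tests that use differenced data are due to \citet{S01} and \citet{CKP}. We do not treat the inverse tests of NSS or their construction of the projection.

Section~\ref{sec:model} describes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:not} collects notation and the textbook facts that we use, and Appendix~\ref{app:proofs} contains the proofs.

\section{I(1) time series in Hilbert space}
\label{sec:model}

Let $\HH$ be a real separable Hilbert space. Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be iid in $\HH$ with mean zero, $\E\|\epsilon_t\|^4<\infty$, and positive definite variance~$C_\epsilon$, and put $S_t=\sum_{s=1}^t\epsilon_s$. By a \emph{linear process} we mean $y_t=\sum_{j\ge0}\Theta_j\epsilon_{t-j}$ with $\sum_j\|\Theta_j\|_{\op}<\infty$. Its long-run variance is $\sum_{n\in\mathbb Z}\E[y_n\otimes y_0]=\Theta(1)C_\epsilon\Theta(1)^*$, where $\Theta(1)=\sum_j\Theta_j$. If $\sum_jj\|\Theta_j\|_{\op}<\infty$, comparing coefficients gives the Beveridge--Nelson identity
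\begin{equation}\label{eq:bn}
\sum_{s=1}^ty_s=\Theta(1)S_t+\tilde y_t-\tilde y_0,
\end{equation}
where $\tilde y_t$ is the linear process with coefficients $-\sum_{i>j}\Theta_i$.

The observed series satisfies
\begin{equation}\label{eq:model}
\Delta X_t=\sum_{j=0}^\infty\Phi_j\epsilon_{t-j}\quad(t\ge1),\qquad\sum_{j=0}^\infty j^2\|\Phi_j\|_{\op}<\infty .
\end{equation}
Write $\Lambda_{\Delta X}$ for the long-run variance of~$\Delta X_t$. The stationary and nonstationary subspaces are $\HH_\SSS=\ker\Lambda_{\Delta X}$ and $\HH_\NNN=\HH_\SSS^\perp$, with orthogonal projections $P_\SSS$ and~$P_\NNN$. By~\eqref{eq:bn}, $X_t=\Phi(1)S_t+\nu_t+X_0-\nu_0$ for a linear process~$\nu_t$. Also $P_\SSS\Phi(1)=0$.

\begin{assumption}\label{as:1}
\eqref{eq:model} holds, $q=\dim\HH_\NNN<\infty$, and $P_\SSS X_0=P_\SSS\nu_0$.
\end{assumption}

The last condition spells out the convention in NSS, whose theorem concerns series with no deterministic component and whose proof treats $P_\SSS X_t$ as the centered process~$P_\SSS\nu_t$. The initial value $P_\NNN X_0$ is arbitrary. Thus
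\[
u_t=P_\SSS X_t=\sum_{j=0}^\infty\Psi_j\epsilon_{t-j},\qquad\sum_{j=0}^\infty j\|\Psi_j\|_{\op}<\infty,
\]
with $\Psi_j=-P_\SSS\sum_{i>j}\Phi_i$. We denote the long-run variance of $u_t$ by~$\Lambda_\SSS$.

\section{Limit theory for ADI variance ratio tests}
\label{sec:main}

The statistics involve a kernel $\kk_m$ and a bandwidth $h_m$ for each side $m\in\{L,R\}$ of an eigenvalue problem, and a random orthogonal projection $\PK$ of fixed rank~$K$, called the slack extractor. A constant $a_m\ge0$ determines whether side $m$ uses a long-run variance ($a_m>0$) or a variance ($a_m=0$). Accordingly, let $\Lambda_{\SSS,R}=\Lambda_\SSS$ if $a_R>0$ and $\Lambda_{\SSS,R}=\E[u_t\otimes u_t]$ if $a_R=0$.

\begin{assumption}\label{as:2}
$K\ge q$, $\PK P_\NNN\pto P_\NNN$, and $\PK P_\SSS\pto P_\SSS^K$, where $P_\SSS^K$ is a nonrandom orthogonal projection with $\ran P_\SSS^K\subseteq\HH_\SSS$ and $\rank(P_\SSS^K\Lambda_{\SSS,R}P_\SSS^K)=K-q$.
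\end{assumption}

\begin{assumption}\label{as:3}
For $m\in\{L,R\}$, the function $\kk_m:\mathbb R\to[-1,1]$ is even and continuous, $\kk_m(0)=1$, and $\kk_m(x)=0$ for $|x|\ge1$. The bandwidth $h_m$ is the integer nearest to $a_mT^{b_m}$, where $a_m\ge0$ and $0<b_m<1$.
\end{assumption}

Assumptions~\ref{as:1} and~\ref{as:2} are those of NSS. Assumption~\ref{as:3} is weaker than theirs, which also requires
\begin{equation}\label{eq:smooth}
\kk_m\in C^2(\mathbb R),\qquad\kk_m''(0)\ne0,\qquad b_m<1/2,
\end{equation}
and that $\kk_m(x)/(1-|x|)^2$ converge as $|x|\to1$.

Put $\kappa_m(j)=\kk_m(j/h_m)$ if $a_m>0$ and $\kappa_m(j)=1_{\{j=0\}}$ if $a_m=0$, and let
\[
w_m=h_m\int_{-1}^1\kk_m(x)\,dx+1_{\{a_m=0\}} .
\]
Conditions such as $w_m\ne0$ or $w_m>0$ refer to large~$T$. They are automatic if $a_m=0$ and otherwise concern the integral of the kernel. When $w_m\neq0$ we have
\begin{equation}\label{eq:w}
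h_m+1=O(|w_m|),\qquad w_m=o(T),\qquad w_m^{-1}\sum_j\kappa_m(j)\to1,
\end{equation}
the last by convergence of Riemann sums.

Let $X_{0,t}=\Delta X_t$, $X_{1,t}=X_t$, and $X_{d,t}=\sum_{s=1}^tX_{d-1,s}$ for $d\ge2$. The VR($d_L,d_R$) problem is
\begin{equation}\label{eq:gev}
\mu\,\PK\Lh_{d_L,L}\,v=\PK\Lh_{d_R,R}\,v,\quad v\in\ran\PK,\qquad
\Lh_{d,m}=\sum_{s,t=1}^T\kappa_m(s-t)\,X_{d,s}\otimes X_{d,t}.
\end{equation}
We will see that the right operator is invertible on $\ran\PK$ with probability tending to one. There are then $K$ eigenvalues, counted with multiplicity, where $\mu=\infty$ corresponds to a null vector of the left operator. Kernel estimators can be indefinite, so we order the eigenvalues by $|\mu_1|\le\dots\le|\mu_K|$. This is the usual increasing order whenever they are positive.

Finally, $W_1$ is a $q$-dimensional standard Brownian motion, $W_{d+1}(r)=\int_0^rW_d$, and
\[
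V_d=\int_0^1W_d(r)W_d(r)'\,dr .
\]
The $j$-th smallest eigenvalue of a matrix $A$ is denoted $\lambda_j\{A\}$.

\subsection{The VR($d_L$,1) problem with $d_L\ge2$}

The following is the main theorem. The condition $w_Lw_R\ne0$ says only that the normalization, which is that of NSS, is defined and nonzero.

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $w_Lw_R\ne0$. Consider \eqref{eq:gev} with $d_L\ge2$ and $d_R=1$, and put $\widetilde\mu_j=T^{2d_L-2}(w_L/w_R)\mu_j$.
\begin{enumerate}
\item[(i)] We have
\[
\widetilde\mu_j\dto\lambda_j\{V_{d_L}^{-1}V_1\}\quad\text{jointly for }j\le q,\qquad
|\widetilde\mu_j|\pto\infty\quad\text{for }j>q .
\]
\item[(ii)] Suppose also that $w_L,w_R>0$ and that one of the following holds:
\begin{enumerate}
\item[(a)] the matrices $[\kappa_L(s-t)]_{s,t=1}^T$ are positive definite, as they are if $a_L=0$;
\item[(b)] $\Lambda_\SSS$ is positive definite on $\ran P_\SSS^K$, as it is if $a_R>0$.
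\end{enumerate}
Then $0<\mu_1\le\dots\le\mu_K<\infty$ with probability tending to one, and so $\widetilde\mu_j\pto+\infty$ for $j>q$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sign}
NSS state their theorem with increasing eigenvalues and without the absolute value. Their proof ends by showing that $1/\widetilde\mu_j\to0$ for $j>q$, so what it establishes is part~(i). For a positive normalization, the literal signed statement is equivalent to part~(i) together with the claim that all eigenvalues are positive with probability tending to one. Part~(ii) supplies this claim. For kernels with positive integral, it leaves out only the case in which $a_R=0$, the left kernel is not positive definite, and the projected stationary component has singular long-run variance. In that case the signed statement can be false, as we show next.
\end{remark}

\begin{proposition}\label{prop}
There is a model with $\HH=\mathbb R^3$, $q=1$, $K=3$, $a_R=0$, and nonnegative kernels that satisfies all assumptions of Theorem~3.1 of NSS, and for which the VR(2,1) problem has a negative eigenvalue with probability tending to one.
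\end{proposition}

\subsection{The VR($d_L$,0) problem with $d_L\ge1$}

The same method gives Theorem~3.2 of NSS for a positive normalization. Smoothness is needed only for the kernel applied to the differenced series.

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $a_R>0$ and $w_L>0$, and let \eqref{eq:smooth} hold for $m=R$. Consider \eqref{eq:gev} with $d_L\ge1$ and $d_R=0$, and put $\widetilde\mu_j=T^{2d_L-1}w_L\mu_j$. Then $0<\mu_1\le\dots\le\mu_K<\infty$ with probability tending to one, and
\[
\widetilde\mu_j\dto\lambda_j\{V_{d_L}^{-1}\}\quad\text{jointly for }j\le q,\qquad
\widetilde\mu_j\pto+\infty\quad\text{for }j>q .
\]
\end{theorem}

\section{Conclusion}
\label{sec:conc}

We have derived the variance ratio limits of NSS from a change of basis, Donsker's theorem, and a variance bound. The proof reduces the separation of the eigenvalues to a comparison of scales. To balance the trends, the stationary basis vectors must be stretched by $h_m$ for differences, by $(T|w_m|)^{1/2}$ for levels, and by $T$ for partial sums. In each problem the stretch that suits the right operator is of smaller order than the one that suits the left operator. The stationary directions therefore vanish on the left, and $K-q$ eigenvalues diverge.

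\appendix

\section{Notation and standard facts}
\label{app:not}

For $x,y\in\HH$, the operator $x\otimes y$ is $\langle x,\cdot\rangle y$. Its Hilbert--Schmidt norm is $\|x\otimes y\|_{\HS}=\|x\|\|y\|$, and $(Ax)\otimes(By)=B(x\otimes y)A^*$. For random operators, $\pto$ and $\Op$ refer to the operator norm $\|\cdot\|_{\op}\le\|\cdot\|_{\HS}$. We write $L^2$ for the square-integrable vector-valued functions on $(0,1]$, extended by zero to~$\mathbb R$. If $q=0$ or $q=K$, the empty blocks of a matrix are omitted.

Besides continuity of translation in $L^2(\mathbb R)$ and continuity of the spectrum of a matrix, we use three textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Donsker's theorem} \citep{Bill}. If $\xi_t$ are iid in $\mathbb R^K$ with mean zero and finite variance, then $r\mapsto T^{-1/2}\sum_{t=1}^{\lceil Tr\rceil}\xi_t$ converges in distribution to a Brownian motion with that variance. We need the convergence only in~$L^2$.
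\item[(F2)] \emph{Extended continuous mapping} \citep[Theorem~18.11]{vdV}. If $Y_T\dto Y$, and the measurable maps $F_T$ satisfy $F_T(y_T)\to F(y)$ whenever $y_T\to y$, then $F_T(Y_T)\dto F(Y)$.
\item[(F3)] A vector Brownian motion $B$ with variance $\Omega$ has, almost surely, quadratic variation matrix $\Omega$ along the dyadic partitions of $[0,1]$. Hence, if $\Omega$ is nonsingular, almost surely no $\beta'B$ with $\beta\ne0$ is continuously differentiable.
\end{enumerate}
In particular $V_d$ is almost surely positive definite: $\alpha'V_d\alpha=0$ gives $\alpha'W_d\equiv0$, hence $\alpha'W_1\equiv0$ by differentiation, and hence $\alpha=0$ by~(F3).

\section{Proofs of theorems}
\label{app:proofs}

We begin with the variance bound. The weights in the lemma are nonrandom real numbers that may depend on~$T$.

\begin{lemma}\label{lem}
Let $y_t$ and $z_t$ be linear processes, and let $\Gamma_n=\E[y_n\otimes z_0]$.
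\begin{enumerate}
\item[(i)] $\sum_{s,t=1}^T\omega_{st}\,y_s\otimes z_t=\Op(T\max_{s,t}|\omega_{st}|)$.
\item[(ii)] If $\omega_T(n)$ is uniformly bounded, vanishes for $|n|>\ell_T$ with $\ell_T=o(T)$, and tends to $\omega(n)$ for each~$n$, then $T^{-1}\sum_{s,t=1}^T\omega_T(s-t)\,y_s\otimes z_t\pto\sum_n\omega(n)\Gamma_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta_{st}=\epsilon_s\otimes\epsilon_t-1_{\{s=t\}}C_\epsilon$. If $\{s,t\}\ne\{s',t'\}$, integrating out an innovation whose index lies in only one of the two sets shows that $\E\langle\eta_{st},\eta_{s't'}\rangle_{\HS}=0$. Hence $\E\|\sum\omega_{st}\eta_{st}\|_{\HS}^2\le2\E\|\epsilon_0\|^4\sum\omega_{st}^2$ for every finitely supported array. If $\Theta_i$ and $\Xi_j$ are the coefficients of $y_t$ and~$z_t$, then
\[
\Gamma_n=\sum_{i-j=n}\Xi_jC_\epsilon\Theta_i^*,\qquad
y_s\otimes z_t-\Gamma_{s-t}=\sum_{i,j\ge0}\Xi_j\,\eta_{s-i,t-j}\,\Theta_i^* .
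\]
Shifting an array preserves its sum of squares, so the triangle inequality gives
\[
\sum_n\|\Gamma_n\|_{\op}<\infty,\qquad
\E\Big\|\sum_{s,t=1}^T\omega_{st}(y_s\otimes z_t-\Gamma_{s-t})\Big\|_{\op}\le C\Big(\sum_{s,t=1}^T\omega_{st}^2\Big)^{1/2},
\]
with $C$ independent of $T$ and of the weights. In~(i), both the mean and the deviation from it are therefore of order $T\max|\omega_{st}|$. In~(ii), the deviation is $\Op(\sqrt{(\ell_T+1)/T})$, and the mean $\sum_{|n|<T}(1-|n|/T)\omega_T(n)\Gamma_n$ has the stated limit by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

\emph{Step 1: A basis.}
Let $P=P_\NNN+P_\SSS^K$, so that $\delta=\|\PK-P\|_{\op}\pto0$. For $g\in\ran\PK$ we have $\|g-Pg\|\le\delta\|g\|$. On the event $\{\delta<1\}$, therefore, $P$ is injective on $\ran\PK$, and likewise $\PK$ is injective on $\ran P$. So $P$ maps $\ran\PK$ bijectively onto $\ran P$.

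Fix a basis $f_1,\dots,f_q$ of $\HH_\NNN$ that is orthonormal for $\langle\cdot,\Lambda_{\Delta X}\cdot\rangle$, and a basis $f_{q+1},\dots,f_K$ of $\ran P_\SSS^K$ that is orthonormal for $\langle\cdot,\Lambda_{\SSS,R}\cdot\rangle$. The latter exists by the rank condition. Define $g_j\in\ran\PK$ by $Pg_j=f_j$, and set $g_j=f_j$ on the negligible event $\{\delta\ge1\}$. Since $\|g_j-f_j\|\le\delta\|g_j\|$ and $P_\NNN g_j=P_\NNN Pg_j=P_\NNN f_j$,
\begin{equation}\label{eq:basis}
g_j\pto f_j\quad\text{for all }j,\qquad g_j\in\HH_\SSS\quad\text{for }j>q .
\end{equation}
For $\rho>0$, let $[A]_\rho$ be the matrix of the form $\langle\cdot,A\cdot\rangle$ in the basis $g_1,\dots,g_q,\rho g_{q+1},\dots,\rho g_K$. For any~$\rho$, the eigenvalues in \eqref{eq:gev} are those of the pair $[\Lh_{d_L,L}]_\rho$, $[\Lh_{d_R,R}]_\rho$.

\medskip\noindent
\emph{Step 2: Entries with two integrated series.}
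For $d\ge1$ and $t=\lceil Tr\rceil$, define the step functions
\[
W_{d,T}(r)=T^{1/2-d}\big(\langle X_{d,t},g_j\rangle\big)_{j\le q},\qquad
B_{d,T}(r)=T^{1/2-d}\big(\langle X_{d+1,t},g_j\rangle\big)_{j>q}.
\]
By \eqref{eq:basis}, $X_{2,t}$ may be replaced in $B_{1,T}$ by $\sum_{s=1}^tu_s$. By~\eqref{eq:bn}, the step functions $T^{-1/2}X_t$ and $T^{-1/2}\sum_{s=1}^tu_s$ are within $\Op(T^{-1/2})$, in $L^2$, of $T^{-1/2}\Phi(1)S_t$ and $T^{-1/2}\Psi(1)S_t$. These have $L^2$ norm $\Op(1)$ because $\E\|S_t\|^2=t\E\|\epsilon_0\|^2$, so we may also replace $g_j$ by~$f_j$. What remains is a random walk in~$\mathbb R^K$, and (F1) gives
\[
(W_{1,T},B_{1,T})\dto(W_1,B_1)\quad\text{in }L^2 .
\]
Here $W_1$ is standard, and $B_1$ is a Brownian motion with variance $\Omega=[\langle f_i,\Lambda_\SSS f_j\rangle]_{i,j>q}$, possibly correlated with~$W_1$. Raising $d$ by one applies the operator $z\mapsto\int_0^{\lceil T\cdot\rceil/T}z$, which by Cauchy--Schwarz is within $T^{-1/2}$ of $z\mapsto\int_0^\cdot z$ in norm. Thus $(W_{d,T},B_{d,T})\dto(W_d,B_d)$ jointly in~$d$, where $B_{d+1}(r)=\int_0^rB_d$.

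Now define, for $z\in L^2$,
\[
F_{m,T}(z)=\sum_{|j|\le h_m}\frac{\kappa_m(j)}{w_m}\int z(r+j/T)\,z(r)'\,dr .
\]
If $z_T\to z$ in $L^2$, then $z_T(\cdot+j/T)\to z$ uniformly in $|j|\le h_m=o(T)$, by continuity of translation. By~\eqref{eq:w}, the weights have bounded absolute sum and their sum tends to one. Hence $F_{m,T}(z_T)\to\int zz'$. For a step function with values $z_1,\dots,z_T$ we have $F_{m,T}(z)=(Tw_m)^{-1}\sum_{s,t}\kappa_m(s-t)z_sz_t'$. Applying (F2) with $z=(W_{d,T}',B_{d-1,T}')'$ gives, for $d\ge2$,
\begin{equation}\label{eq:M}
\frac{[\Lh_{d,L}]_T}{T^{2d}w_L}\dto M_d=\int_0^1\begin{pmatrix}W_d\\B_{d-1}\end{pmatrix}\begin{pmatrix}W_d\\B_{d-1}\end{pmatrix}' .
\end{equation}
Taking $z=W_{1,T}$ shows that, jointly with \eqref{eq:M}, the upper left $q\times q$ block of $[\Lh_{1,R}]_\rho/(T^2w_R)$ converges in distribution to~$V_1$.

\medskip\noindent
\emph{Step 3: Entries with a stationary series.}
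Put $\omega_{it}=\sum_{s=i}^T\kappa_R(s-t)$, so that $|\omega_{it}|\le2h_R+1$. Substituting $X_s=X_0+\sum_{i=1}^s\Delta X_i$ gives
\[
P_\SSS\Lh_{1,R}=X_0\otimes\sum_{t=1}^T\omega_{1t}u_t+\sum_{i,t=1}^T\omega_{it}\,\Delta X_i\otimes u_t=\Op(T|w_R|),
\]
by the triangle inequality for the first term and Lemma~\ref{lem}(i) for the second. Lemma~\ref{lem}(ii) with $y_t=z_t=u_t$ gives $T^{-1}P_\SSS\Lh_{1,R}P_\SSS\pto\Lambda_{\SSS,R}$. Both statements hold in operator norm, so they can be evaluated at the random vectors in~\eqref{eq:basis}. With $\rho=(T|w_R|)^{1/2}$ we obtain
\begin{equation}\label{eq:R}
R_T=\frac{[\Lh_{1,R}]_\rho}{T^2w_R}\dto\diag(V_1,\pm I_{K-q}),
\end{equation}
where the sign is that of $w_R$ and the off-diagonal blocks are $\Op(\rho/T)$, with $\rho/T\to0$.

\medskip\noindent
\emph{Step 4: The eigenvalues.}
Passing from $[\,\cdot\,]_T$ to $[\,\cdot\,]_\rho$ multiplies the last $K-q$ rows and columns by~$\rho/T$. So \eqref{eq:M} gives, jointly with~\eqref{eq:R},
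\begin{equation}\label{eq:L}
L_T=\frac{[\Lh_{d_L,L}]_\rho}{T^{2d_L}w_L}\dto\diag(V_{d_L},0).
\end{equation}
The limit in \eqref{eq:R} is almost surely invertible, and the $1/\widetilde\mu_j$ are the eigenvalues of
\[
R_T^{-1}L_T\dto\diag(V_1^{-1}V_{d_L},0).
\]
This limit has $q$ positive eigenvalues and $K-q$ zeros. Eigenvalues listed by decreasing modulus are continuous at any matrix with nonnegative real spectrum. Taking reciprocals proves~(i).

\medskip\noindent
\emph{Proof of (ii).}
Now $R_T$ is positive definite with probability tending to one, and it suffices to show the same for $\Lh_{d_L,L}$ on $\ran\PK$. Under~(a), $\langle v,\Lh_{d_L,L}v\rangle\ge0$, with equality only if $\langle X_{d_L,t},v\rangle=0$ for $1\le t\le T$. Differencing then gives $\langle X_t,v\rangle=0$ for $1\le t\le T$, so $\Lh_{1,R}v=0$ and $v=0$. Under~(b), $\Omega$ is nonsingular. If $\alpha'W_{d_L}+\beta'B_{d_L-1}\equiv0$, differentiating $d_L-2$ times gives $\beta'B_1=-\alpha'W_2$. Then $\beta=0$ by~(F3), and $\alpha=0$ because $V_2$ is positive definite. So $M_{d_L}$ is almost surely positive definite, and \eqref{eq:M} completes the proof. \qed

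\subsection{Proof of Theorem~\ref{thm:2}}

We keep the basis from Step~1, and write $h=h_R$, $\kappa=\kappa_R$, and $\DD\kappa(n)=\kappa(n+1)-2\kappa(n)+\kappa(n-1)$. Since $P_\SSS\Delta X_t=\Delta u_t$, summation by parts in one index and in both indices gives
\begin{align*}
P_\SSS\Lh_{0,R}&=\sum_{s,t=1}^T\{\kappa(s-t)-\kappa(s-t-1)\}\,\Delta X_s\otimes u_t+\Op(h),\\
P_\SSS\Lh_{0,R}P_\SSS&=-\sum_{s,t=1}^T\DD\kappa(s-t)\,u_s\otimes u_t+\Op(1).
\end{align*}
The remainders are the boundary terms, which involve $u_0$ or~$u_T$. In the first line there are $O(h)$ of them, with bounded weights. In the second there are $O(h)$ with weights $O(1/h)$, and four corner terms with bounded weights.

The sequences $h\{\kappa(n)-\kappa(n-1)\}$ and $h^2\DD\kappa(n)$ are uniformly bounded and tend to $\kk_R'(0)=0$ and $\kk_R''(0)$, respectively. Apply Lemma~\ref{lem}(ii) to the two sums and to $\Lh_{0,R}$ itself. Since $h^2/T\to0$,
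\[
T^{-1}[\Lh_{0,R}]_h\pto\diag\big(I_q,-\kk_R''(0)I_{K-q}\big).
\]
The limit is positive definite, because $\kk_R$ has a maximum at zero and $\kk_R''(0)\ne0$.

If $d_L\ge2$, then \eqref{eq:M} holds, and its limit is positive definite by the proof of Theorem~\ref{thm:1}(ii). If $d_L=1$, the derivation of \eqref{eq:R} with $L$ in place of $R$ gives
\[
\frac{[\Lh_{1,L}]_{\sqrt{Tw_L}}}{T^2w_L}\dto\diag(V_1,\Sigma).
\]
Here $\Sigma=I_{K-q}$ if $a_L>0$. If $a_L=0$, then $\Sigma$ is the variance of $(\langle u_t,f_j\rangle)_{j>q}$, which is nonsingular because the long-run variance is. In all cases, $\Lh_{d_L,L}$ is positive definite on $\ran\PK$ with probability tending to one, and \eqref{eq:L} holds with $\rho=h=o(T^{1/2})$. The result follows as in Step~4. \qed

\subsection{Proof of Proposition~\ref{prop}}

Let $\epsilon_t=(\epsilon_{1,t},e_t')'$ be iid $N(0,I_3)$, with $e_t\in\mathbb R^2$, and put
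\[
X_t=\Big(\sum_{s=1}^t\epsilon_{1,s},\ \Delta^3e_t'\Big)',\qquad\PK=I_3,\qquad a_R=0 .
\]
Then $q=1$ and $\Lambda_{\SSS,R}=20P_\SSS$, so Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $\chi:\mathbb R\to[0,1]$ be even and infinitely differentiable, equal to one near zero and to zero for $|x|\ge1/2$. Take both kernels equal to $\kk(x)=(1-x^2-x^4)\chi(x)$, and take $a_L=1$ and $b_L=b_R=1/5$. This kernel is nonnegative and meets all the conditions of NSS, and $\kk^{(4)}(0)=-24$.

Write $h=h_L$. Summing by parts twice in each index gives
\[
Q_T=\sum_{s,t=1}^T\kappa_L(s-t)\,\Delta^2e_s\,\Delta^2e_t'=\sum_{s,t=1}^T\DD^2\kappa_L(s-t)\,e_se_t'+\Op(1).
\]
The boundary terms have an index in $\{-1,0,T-1,T\}$. There are $O(h)$ of them with weights $O(h^{-2})$, and at most $16$ with bounded weights. The sequence $h^4\DD^2\kappa_L(n)$ is uniformly bounded and tends to $-24$, and $h^4/T\to0$. So Lemma~\ref{lem}(ii) gives $h^4T^{-1}Q_T\pto-24I_2$, and $Q_T$ is negative definite with probability tending to one.

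The last two coordinates of $X_{2,t}$ are $\Delta^2e_t-\Delta^2e_0$. Choose a unit vector $\beta\in\mathbb R^2$ orthogonal to $\Delta^2e_0$, and let $v=(0,\beta')'$. With probability tending to one, $\langle v,\Lh_{2,L}v\rangle=\beta'Q_T\beta<0$, while $\Lh_{1,R}$ is positive definite by~\eqref{eq:R}. On that event \eqref{eq:gev} has a negative eigenvalue. \qed

\end{document}
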